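# SINGULAR VALUE ROTATION WITHOUT MAJORIZATION: GENERIC CONVERGENCE AND COUNTEREXAMPLES

Claude

*Autonomous unpublished manuscript*

Jennrich's basic singular value algorithm has stationary limit points when its parameter α is large enough to give majorization. He left open whether the same is true of his modified algorithm, which raises α only when a step fails to improve the criterion. It is not, even for varimax. The failures, however, are exceptional in the following sense. Fix any real α, and add to any twice continuously differentiable criterion almost any polynomial of a specified degree. Then every run in which the changes in the criterion tend to zero, and in particular every monotone run, converges linearly to a single stationary point. This point is a strict local maximizer unless the start lies in a set of measure zero. For almost every such perturbation the modified algorithm converges from every start. The same conclusions hold without perturbation for almost every quadratic criterion. Under a bound on step length that prevents columns from being permuted or reflected, they also hold for every even, analytic, nonpolynomial component loss function and almost every loading matrix with enough rows.

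Key words: factor analysis, orthogonal rotation, varimax, component loss, singular value decomposition, generic convergence, linear convergence.

## 1. Introduction

Let $A$ be a loading matrix and $Q$ a rotation criterion. Orthogonal rotation seeks an orthogonal $T$ that makes $f(T)=Q(AT)$ as large as possible. This is a special case of maximizing a smooth function $f$ over the set $\mathcal M$ of $p$ by $k$ matrices with orthonormal columns. Write $G(T)$ for the gradient of $f$ at $T$. Given a number α, the basic singular value (BSV) algorithm of Jennrich (2001) repeats the following step.

(a) Form $G(T)+\alpha T$ and a singular value decomposition $UDV'$ of it.

(b) Move from $T$ to $\tilde T=UV'$.

Let $(X,Y)=\operatorname{tr}X'Y$ and $\|X\|=(X,X)^{1/2}$. Jennrich's convergence theory assumes the majorization condition

$$f(X)\ge f(T)+(G(T),X-T)-\tfrac12\alpha\|X-T\|^2\quad\text{for all }T,X\in\mathcal M. \tag{1}$$

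For twice continuously differentiable $f$ he proves that (1) holds for all large α. His Theorems 1 and 3 say that under (1) every step from a nonstationary point increases $f$, and every limit point of the iterates is stationary.

Since an α satisfying (1) is seldom known, he also proposes a *modified algorithm*. It starts from an arbitrary $\alpha_0$ and accepts a step if $f$ increases. Otherwise it stays at $T$ and adds a fixed $\Delta\alpha>0$ to α. This algorithm reached a stationary point in each of his trials, but his theory does not cover it, because α may settle at a value that violates (1).

Later authors have strengthened the conclusions while keeping a hypothesis that forces adequate ascent. Journée, Nesterov, Richtárik, and Sepulchre (2010) treat convex criteria, and R.-C. Li (2023) assumes an ascent inequality. J. Li and Zhang (2019) and Solari (2026) use Łojasiewicz inequalities, in the manner of Absil, Mahony, and Andrews (2005), to prove that the whole sequence converges for classes of convex criteria. Hu and Ye (2023) obtain a linear rate for generic data in a tensor approximation problem, using an algorithm with guaranteed ascent. One can also change the algorithm by demanding a prescribed amount of increase at each step (Armijo, 1966; Boumal, Absil, & Cartis, 2019). Lee et al. (2019) and Muşat and Boumal (2025, 2026) show that gradient methods almost never converge to strict saddle points. The latter authors allow large steps, but avoiding saddle points does not imply convergence. We know of no convergence theorem for the BSV algorithm that rests on monotonicity alone.

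We will prove one for almost every member of four families of criteria. Condition (1) is dropped and α is arbitrary. The whole sequence converges, the rate is linear, and from almost every start the limit is a strict local maximizer. We will deduce the convergence of the modified algorithm, and then show by examples that "almost every member" cannot be replaced by "every member."

The idea is that a monotone run which fails to converge must approach a set on which the algorithm keeps moving while $f$ stays constant. Such motion imposes more equations than there are unknowns. Counts of this kind come from the observability and embedding theorems of Aeyels (1981), Takens (1981), and Sauer, Yorke, and Casdagli (1991). There the observed function can be varied separately from the dynamics. Here one function determines both, and in one of our families only the data may be varied.

## 2. Four Families of Criteria

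The dimension of $\mathcal M$ is $d=pk-k(k+1)/2$. We assume $d\ge1$. All criteria are assumed twice continuously differentiable on a neighborhood of the ball $\|X\|\le\sqrt k$. A matrix $T$ in $\mathcal M$ is stationary when $G(T)=TS$ for a symmetric $S$.

Call $\tilde T$ in $\mathcal M$ a *successor* of $T$, and write $T\to\tilde T$, if

$$G(T)+\alpha T=\tilde TP \tag{2}$$

for a symmetric nonnegative definite $P$. A BSV step gives a successor, with $P=VDV'$. If (2) holds, then for $X$ in $\mathcal M$

$$(G(T)+\alpha T,\tilde T-X)=\tfrac12\operatorname{tr}(\tilde T-X)P(\tilde T-X)'.$$

The right side is nonnegative and vanishes exactly when $XP=\tilde TP$. Thus the successors of $T$ are the maximizers of $(G(T)+\alpha T,X)$ over $\mathcal M$, and the relation $T\to\tilde T$ is preserved under limits.

A *BSV sequence* is any sequence $T_0\to T_1\to\cdots$. No rank assumption is made, and when there are several successors any one may be chosen. A *fixed point* is a $T$ with $T\to T$. By (2), fixed points are stationary.

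We consider the following families. Each is indexed by a parameter θ in a Euclidean space.

**(F1)** $f=f_0+q$. Here $f_0$ is any given criterion, and θ lists the coefficients of a polynomial $q$ of degree at most $2d+3$ in the entries of $X$.

**(F2)** $f$ is a polynomial of degree at most two, and θ lists its coefficients. This is the class $c+\operatorname{tr}AX+\sum_j\operatorname{tr}B_jXC_jX'$ of Kiers (1990), with the number of terms unrestricted.

**(F3)** $p=k$ and $f(X)=\sum_i\sum_r h(\lambda_{ir})$, where $\Lambda=AX$. Here $h$ is a given even function that is analytic on the real line and is not a polynomial. The parameter is the $n$ by $k$ loading matrix $A$, and $n\ge2k^2(d+2)$.

**(F4)** $p=k$ and $f(X)=f_0(X)+\sum_r\phi(x_r)$, where $x_r$ is column $r$ of $X$. Here $f_0$ is any given criterion, and θ lists the coefficients of an even polynomial φ in $k$ variables of degree at most $2k(d+2)+4$.

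Family (F3) consists of component loss criteria in the sense of Jennrich (2004), with $h$ the negative of the loss. Examples are $h(\lambda)=-\log\cosh\lambda$ and $h(\lambda)=-(\lambda^2+\epsilon)^{1/2}$ with $\epsilon>0$. Rotation criteria are usually unchanged when columns are permuted or reflected, and the perturbations in (F4) preserve this property.

A *null set* is a set of measure zero, in the parameter space or in $\mathcal M$. "Almost every" means outside a null set. In particular, the perturbations in (F1) and (F4) may be taken as small as desired.

## 3. Convergence for Arbitrary α

In place of (1) we assume only that

$$f(T_{j+1})-f(T_j)\to0. \tag{3}$$

This holds for every monotone sequence, because $f$ is bounded on $\mathcal M$. It is also necessary for convergence. In families (F3) and (F4) we assume in addition that

$$\limsup_j\|T_{j+1}-T_j\|<2. \tag{4}$$

The number 2 is the least distance that a matrix in $\mathcal M$ moves under a nontrivial signed permutation of its columns.

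**Theorem 1.** Fix any real α and one of the families (F1)–(F4). For almost every θ there is a null set $\mathcal N\subset\mathcal M$ with the following property. Let $T_j$ be a BSV sequence that satisfies (3), and in families (F3) and (F4) also (4). Then:

(a) The sequence converges to a stationary point $T_*$, and $\|T_j-T_*\|\le C\rho^j$ for some $C$ and some $\rho<1$.

(b) If $T_0\notin\mathcal N$, then $T_*$ is a strict local maximizer of $f$ on $\mathcal M$.

The proof uses two lemmas, in which α and the family are fixed. The first takes the place of majorization. It is proved for the several families in sections 5, 6, and 7.

**Lemma 1.** For almost every θ and every sequence as in Theorem 1, each limit point $(X,Y)$ of the pairs $(T_j,T_{j+1})$ has $X=Y$.

The second is proved in the Appendix.

**Lemma 2.** For almost every θ:

(i) There are finitely many fixed points, and a BSV sequence that converges to one of them does so at a linear rate.

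(ii) The matrices that have a successor in a given null set form a null set.

(iii) For each fixed point that is not a strict local maximizer, there is a null set that every BSV sequence converging to it must enter.

*Proof of Theorem 1.* By Lemma 1 and the compactness of $\mathcal M$, $T_{j+1}-T_j\to0$ and every limit point of $T_j$ is a fixed point. By Lemma 2(i) there are finitely many fixed points. The sequence eventually stays in small, separated neighborhoods of them, and its steps become too short to pass from one neighborhood to another. Hence it converges, and Lemma 2(i) gives the rate.

Let $\mathcal N$ consist of the matrices from which one of the null sets in Lemma 2(iii) can be reached in zero or more steps. By Lemma 2(ii) this is a countable union of null sets, and (b) follows. □

## 4. Convergence of the Modified Algorithm

In families (F1) and (F2) we use the modified algorithm exactly as Jennrich gave it. In (F3) and (F4) we add a *guard*: a step with $\|\tilde T-T\|>1$ is treated like one that fails to increase $f$.

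**Theorem 2.** Fix any real $\alpha_0$, any $\Delta\alpha>0$, and one of the four families, using the guard in (F3) and (F4). For almost every θ, the modified algorithm converges at a linear rate to a stationary point from every start. From almost every start the limit is a strict local maximizer.

*Proof.* Discard the θ that are exceptional in Theorem 1 or Lemma 2 for any of the countably many values $\alpha_l=\alpha_0+l\Delta\alpha$. Since a successor maximizes $(G(T)+\alpha T,X)$, we have $(G(T),\tilde T-T)\ge\frac12\alpha\|\tilde T-T\|^2$. For $\alpha>0$ this gives

$$\|\tilde T-T\|\le2\|G(T)\|/\alpha. \tag{5}$$

Choose $\bar\alpha>2\max_{\mathcal M}\|G\|$ large enough to satisfy (1), and let $\alpha\ge\bar\alpha$. A step from a nonstationary point is then accepted, by Jennrich's Theorem 1 and (5). At a stationary point, $G(T)+\alpha T=T(S+\alpha I)$ with $S+\alpha I$ positive definite, so $T$ is its own unique successor. In particular, Lemma 2(i) shows that there are finitely many stationary points.

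Suppose infinitely many steps are rejected. Then α passes $\bar\alpha$, the next rejection occurs at a stationary point, and the algorithm remains there. Otherwise α is eventually constant and all later steps are accepted. These steps form a monotone BSV sequence, to which Theorem 1 applies.

Finally, take the union of the stationary points and the sets $\mathcal N$ belonging to the $\alpha_l$. By Lemma 2(ii), the starts from which this union can be reached in finitely many steps, using any of the $\alpha_l$, form a null set. From any other start there are only finitely many rejections, and Theorem 1(b) applies. □

By (5), the guard may be omitted when $\alpha_0>\max_{\mathcal M}\|G\|$, since (4) is then automatic.

## 5. Polynomial Perturbations

The following standard observation is used for all four families.

**Lemma 3.** Let $\mathcal Z$ be a manifold of dimension less than ν, and let $\Phi(z,\theta)$ be a continuously differentiable function of $z\in\mathcal Z$ and θ with ν components. For almost every θ there is no $z$ at which $\Phi=0$ and $\partial\Phi/\partial\theta$ has rank ν.

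*Proof.* By the implicit function theorem, the pairs $(z,\theta)$ with these two properties form a continuously differentiable manifold of lower dimension than the parameter space. Its projection on that space is null. □

Call a nonempty subset of $\mathcal M$ a *plateau* if $f$ is constant on it and each member has a successor in it. Suppose a BSV sequence satisfies (3). Every limit point $(X,Y)$ of its consecutive pairs has $X\to Y$ and $f(X)=f(Y)$. Moreover, every limit point of the sequence is the first member of such a pair. Hence the limit points at which $f$ takes the value $f(X)$ form a plateau containing $X$ and $Y$.

*Proof of Lemma 1 for (F1).* It suffices to show that, for almost every θ, every plateau is a single point.

Let $X_0,\dots,X_m$ be distinct matrices with $m\le d+1$. Multiply $\prod_{l\ne j}\|X-X_l\|^2$ by an affine function of $X$. The product has degree at most $2d+3$. Its value and gradient vanish at each $X_l$ with $l\ne j$, and can be chosen freely at $X_j$. Thus the affine map taking θ to the values and gradients of $f$ at these matrices is onto. The equations below therefore have full rank in θ.

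First consider a chain $X_0\to\cdots\to X_{d+1}$ of distinct matrices with equal values of $f$. It satisfies

$$G(X_j)+\alpha X_j=X_{j+1}P_j,\qquad f(X_{j+1})=f(X_0),\qquad j=0,\dots,d,$$

with symmetric $P_j$. These are $(d+1)pk+d+1$ equations. The unknown $X_j$ and $P_j$ range over a manifold of dimension

$$(d+2)d+(d+1)(pk-d)=(d+1)pk+d.$$

By Lemma 3, for almost every θ there is no such chain.

Next consider a plateau with exactly $m$ members, where $2\le m\le d+1$. There are finitely many ways to assign a successor to each member. For each assignment, (2) and the equality of the values give $mpk+m-1$ equations on a manifold of dimension $mpk$. For almost every θ there is no such plateau.

Now take any plateau, and choose for each member a successor in it. The matrices reached from a given member by following these choices, including that member, form a plateau. By the first count there are at most $d+1$ of them, and by the second there is only one. Every member is therefore a fixed point. Two distinct members would form a plateau of size two, which has been excluded. □

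## 6. Quadratic Criteria

Quadratic functions have too few coefficients for the argument of section 5. For them, however, only cycles of length two need attention. The reason is a symmetry argument familiar from threshold networks (Goles & Olivos, 1980).

*Proof of Lemma 1 for (F2).* Write $G(X)+\alpha X=\mathcal KX+C$, where $\mathcal K$ is a self-adjoint linear operator, and put

$$b(X,Y)=(\mathcal KX,Y)+(C,X+Y).$$

This function is symmetric, and the successors of $X$ are the maximizers of $b(X,\cdot)$ on $\mathcal M$. Hence

$$b(T_j,T_{j+1})=b(T_{j+1},T_j)\le b(T_{j+1},T_{j+2}),$$

and these numbers have a limit $b_*$. At a limit point $(X,Y)$ of consecutive pairs, both $b(Y,X)$ and the maximum of $b(Y,\cdot)$ equal $b_*$. Thus $Y\to X$ as well as $X\to Y$, so that

$$\mathcal KX+C=YP_1,\qquad \mathcal KY+C=XP_2 \tag{6}$$

with $P_1$ and $P_2$ symmetric.

The difference between two values of a quadratic function is the inner product of the difference of the arguments with the average of the two gradients. Apply this to $f(X)+\frac12\alpha\|X\|^2$. Since $f(X)=f(Y)$ by (3), and $\|X\|=\|Y\|$,

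$$(YP_1+XP_2,X-Y)=0. \tag{7}$$

Suppose $X\ne Y$. Then (7) is a nontrivial linear equation in $(P_1,P_2)$, because $(X,X-Y)=\frac12\|X-Y\|^2\ne0$. The quadruples $(X,Y,P_1,P_2)$ with $X\neq Y$ that satisfy it form a manifold of dimension $2pk-1$. The $2pk$ equations (6) have full rank in θ, since $C$ and $\mathcal K(X-Y)$ can be chosen freely. By Lemma 3, for almost every θ they have no solution on this manifold. □

## 7. Rotation Criteria

In both (F3) and (F4) the criterion has the form $f_0(X)+\sum_r\phi(x_r)$, where φ is even and only φ depends on θ. For (F3), $f_0=0$ and

$$\phi(t)=\sum_{i=1}^n h(a_i't),$$

where $a_i'$ is row $i$ of $A$. Two matrices may now share columns, so the gradients at them cannot always be varied independently. We will count columns instead of matrices.

Call unit vectors *separate* if no two are equal or opposite. The next lemma is proved in the Appendix.

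**Lemma 4.** In (F3) and (F4), almost every θ has both of the following properties.

(i) For every set of at most $k(d+2)$ separate unit vectors, the map taking the parameter to the values and gradients of φ at these vectors has a surjective differential at θ.

(ii) For every set of $k$ separate unit vectors, the same is true of the values, gradients, and symmetric Hessians.

*Proof of Lemma 1 for (F3) and (F4).* Call two matrices equivalent if they differ by a signed permutation of columns. We show that, for almost every θ, the members of each plateau are equivalent. This suffices, because distinct equivalent matrices are at least 2 apart, while (4) gives $\|X-Y\|<2$.

Suppose a plateau meets more than one equivalence class. From each class that it meets choose a representative in the plateau, and for each representative choose a successor in the plateau. This defines a map of these classes into themselves. If the map moves some class, list without repetition the representatives of that class and its successive images. Otherwise list any two representatives. We obtain inequivalent matrices $X_0,X_1,\dots$, at least two in number, with equal values of $f$ and with

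$$X_j\to X_{\sigma(j)}R_j.$$

Here $R_j$ is a signed permutation matrix, and $\sigma(j)\le j+1$ is an index in the list.

Call a column of $X_j$ *new* if neither it nor its negative is a column of an earlier matrix. Let $c_j$ be the number of new columns, and call $j$ *active* if $c_j>0$. The indices 0 and 1 are active. There are two cases.

*Case 1.* There are at least $d+2$ active indices. End the list at the $(d+2)$th of these, say $m$.

*Case 2.* There are fewer. Then only finitely many columns occur, so the list is finite. Let $m$ be its last index.

In either case the new columns are separate and number at most $k(d+2)$.

Fix the case, $m$, σ, the $R_j$, and the pattern of equal and opposite columns. There are countably many such choices. The lists with this pattern form a semialgebraic set $\mathcal Z$. Given the earlier matrices, the old columns of $X_j$ are determined, and its new columns are an orthonormal basis of their orthogonal complement. Hence

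$$\dim\mathcal Z\le\sum_{j=0}^m\binom{c_j}{2}, \tag{8}$$

and $\mathcal Z$ is a finite union of smooth manifolds of at most this dimension (Bochnak, Coste, & Roy, 1998, chap. 2).

We select two kinds of equations that the list must satisfy. For each $j$, except $j=m$ in Case 1, let $x_r$ and $y_r$ be the columns of $X_j$ and of $Y=X_{\sigma(j)}R_j$. By (2), $Y'(G(X_j)+\alpha X_j)$ is symmetric. For each pair $r<s$ of indices of new columns of $X_j$, this gives

$$y_r'\nabla\phi(x_s)-y_s'\nabla\phi(x_r)=\text{a term not involving }\theta. \tag{9}$$

For each active $j\ge1$ we also have

$$f(X_j)-f(X_0)=0. \tag{10}$$

Since φ is even, these equations are affine in the values and gradients of φ at the new columns. Their linear parts are independent. Indeed, the numbers $y_r'\nabla\phi(x_s)$ are coordinates of the gradients in orthonormal bases, and none occurs in two of the equations (9). The equations (10) involve only values, and each contains a value that is absent from the earlier ones. By Lemma 4(i) the system has full rank in θ.

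In Case 2 the number of equations exceeds the right side of (8), because there is at least one equation (10). In Case 1 we have omitted $\binom{c_m}{2}\le d$ equations of type (9), but there are $d+1$ of type (10). The number of equations again exceeds the right side of (8). By Lemma 3, for almost every θ no such list exists. □

## 8. Failures of the Modified Algorithm

In unconstrained problems it is well known that accepting every improving step can lead to oscillation (Bertsekas, 1999, sec. 1.2). The next theorem shows that this happens for Jennrich's algorithm with standard criteria. It also explains the restrictions in Theorem 2.

**Theorem 3.** In each of the following situations the modified algorithm without the guard accepts every step, and none of its limit points is stationary.

(a) Varimax with $\alpha_0=0$, a certain 12 by 4 loading matrix with entries $0,\pm1$, and suitable starts.

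(b) A certain least squares target criterion, every $\alpha_0$ in $[0,1/4)$, and a nonempty open set of starts.

(c) Family (F4) with $k=2$, any given $\alpha_0$, a suitable $f_0$, every θ near zero, and a nonempty open set of starts.

*Proof.* Let $J$ be the 2 by 2 rotation through a right angle, and let $E(u)=I\cos u+J\sin u$.

(a) Let the rows of $A$ be the twelve vectors $(a,b)$ with

$$a\in\{\pm(1,0),\pm(0,1)\},\qquad b\in\{(1,0),(0,1),(0,0)\}.$$

With $\Lambda=AT$, the varimax criterion and its gradient are

$$f(T)=\tfrac14(\Lambda^2,\Lambda^2-\overline{\Lambda^2}),\qquad G(T)=A'\big(\Lambda\cdot(\Lambda^2-\overline{\Lambda^2})\big).$$

Powers and the dot are element-wise, and the bar replaces each entry by its column mean.

Let $T$ be block diagonal with blocks $U=E(u)$ and $V=E(v)$. The off-diagonal blocks of $G$ vanish because the terms for $a$ and $-a$ cancel. The diagonal blocks are

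$$6(U^3-\tfrac12U)=3\cos(2u)E(-u)\qquad\text{and}\qquad4(V^3-\tfrac13V),$$

and

$$f(T)=\tfrac32\cos^22u+\cos^22v+\tfrac13.$$

Suppose $0<|u|<\pi/4$ and $0<|v|\le\arctan\frac12$. A step with $\alpha=0$ preserves the block form. It replaces $u$ by $-u$, and $\tau=\tan v$ by

$$\tilde\tau=-\tau\,\frac{1-2\tau^2}{2-\tau^2}.$$

Since $0<|\tilde\tau|\le|\tau|/2$, the criterion increases strictly at every step. The limit points have angles $(\pm u,0)$, and there $|\partial f/\partial u|=3|\sin4u|\ne0$.

(b) Let $p=k=2$ and $f(X)=-\frac12\|X-\frac32I\|^2$. Then $f(E(u))$ is $3\cos u$ plus a constant, and

$$G(T)+\alpha_0T=\tfrac32(I-\beta T),\qquad \beta=\tfrac23(1-\alpha_0)\in(\tfrac12,\tfrac23].$$

A step takes $E(u)$ to $E(-\psi(u))$, where

$$\psi(u)=\arctan\frac{\beta\sin u}{1-\beta\cos u}.$$

The function ψ is odd and is strictly increasing where $\cos u>\beta$. Let $u_*=\arccos(1/(2\beta))>0$. Then $\psi(u_*)=u_*$, and $\psi(u)<u$ for $u_*<u<\pi/2$. If $2/3<\cos u_0<3/4$, then $u_*<|u_0|<\arccos\beta$, so $|u_j|$ decreases strictly to $u_*$. Every step increases $f$, and the limit points $E(\pm u_*)$ are not stationary.

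(c) For $X$ near $I$ let

$$f_0(X)=-\tfrac12\alpha_0\|X\|^2+(J,X)\big(1-\tfrac14(I,X-I)\big).$$

Multiply by a smooth cutoff that equals one near $I$ and vanishes outside a small neighborhood of $I$. Then sum over the eight signed permutations of columns. This gives an invariant $f_0$ with the same formula near $I$. For small $u$ and $\theta=0$,

$$G(E(u))+\alpha_0E(u)=\tfrac12\big((3-\cos u)I+J\sin u\big)J.$$

The successor of $E(u)$ is $E(\tilde u)J$ with $\tan\tilde u=\sin u/(3-\cos u)$. By invariance, the successor of $E(u)J^j$ is $E(\tilde u)J^{j+1}$.

The map $u\mapsto\tilde u$ fixes zero and has derivative $1/2$ there. The criterion $f_0(E(u))=-\alpha_0+(3-\cos u)\sin u$ has derivative 2 there. For θ near zero, $f$ is still invariant, and both functions of $u$ and their derivatives change only slightly. So there is a fixed angle $u_*$ near which $0<d\tilde u/du<1$ and $df/du>0$. From any angle slightly below $u_*$ the angles increase strictly to $u_*$, and $f$ increases with them. The limit points $E(u_*)J^j$ are not stationary. □

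Part (b) shows that choosing $\alpha_0$ and the start at random cannot substitute for a generic criterion. Part (c) shows that (4) and the guard cannot simply be omitted in (F4). The guard does not repair example (a), whose steps are short when $u$ and $v$ are small.

## 9. Discussion

Jennrich's modified algorithm does not always converge to a stationary point. It does converge, from every start, for almost every polynomial perturbation in (F1) of any given criterion, and for almost every quadratic criterion. With a guard on step length, it also converges for the component loss criteria in (F3) and almost all data. In each case the rate is linear, and almost every start leads to a strict local maximizer.

These results require neither majorization nor a test for a prescribed amount of increase. In families (F1) and (F2), for any fixed α and almost every criterion, a run converges if and only if the changes in the criterion tend to zero.

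The theorems concern exact arithmetic, and they do not certify any single prescribed criterion. The constants in the linear rate depend on the problem and the run. We do not claim that the bounds on degrees and on the number of rows are the best possible. Unperturbed varimax is not covered by (F3), and the loading matrix in Theorem 3(a) is special. Whether the modified algorithm converges for varimax and almost every loading matrix is not settled here.

## 10. Appendix

### 10.1. Independence of Values and Derivatives

We prove Lemma 4. Let $t_1,\dots,t_l$ be separate unit vectors and let $e$ be 1 or 2. Let $L(\phi)$ be a linear combination of the distinct partial derivatives of φ of orders $0,\dots,e$ at these vectors. We first prove the following assertion.

> If $L$ vanishes on all homogeneous polynomials of three different degrees, each at least $(e+1)(l-1)+e$, then all its coefficients are zero.

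For $i\ge2$ choose $w_i$ with $w_i't_i=0$ and $w_i't_1\ne0$, and let

$$\omega(t)=\prod_{i\ge2}(w_i't)^{e+1}.$$

Then $L(\omega g)$ involves only derivatives at $t_1$. It vanishes for all homogeneous $g$ of three different degrees $m\ge e$.

Use coordinates $(x,y)$, with $x$ scalar, in which $t_1=(1,0)$. For each monomial $y^b$ of degree $|b|\le e$, we may take $g=x^{m-|b|}y^b$. A combination of three different powers of $x$ can have any value, first derivative, and second derivative at $x=1$, by the Vandermonde determinant. So combinations of these $g$ have arbitrary derivatives through order $e$ at $t_1$. Since $\omega(t_1)\ne0$, the same is true of the products $\omega g$. The coefficients of $L$ at $t_1$ are therefore zero. The other vectors are handled in the same way, which proves the assertion.

In (F4) the maps of Lemma 4 are linear in θ. Apply the assertion with the degrees $2k(d+2)$, $2k(d+2)+2$, and $2k(d+2)+4$. It shows that both maps are onto.

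For (F3) we use a count like that of Sontag (2002). Let $z$ consist of the vectors $t_1,\dots,t_l$ and the coefficients of $L$, scaled to unit length. In part (i), $z$ ranges over a manifold of dimension

$$l(k-1)+l(k+1)-1<2k^2(d+2)\le n.$$

In part (ii) the dimension is $k^2(k+5)/2-1$. This is also less than $n$, since $2(d+2)=k^2-k+4$.

Let $\chi(z,a)$ be the result of applying $L$ to the function $t\mapsto h(a't)$. It is analytic in $(z,a)$. For no $z$ is it constant in $a$. To see this, expand $h(\lambda)=\sum h_m\lambda^m$ at zero. If χ were constant in $a$, then $L$ would vanish on $(a't)^m$ for all $a$ whenever $m\ge1$ and $h_m\ne0$. These powers span the homogeneous polynomials of degree $m$. Infinitely many $h_m$ are nonzero, so this contradicts the assertion.

Suppose a differential in Lemma 4 is not onto at $A$. Then for some $z$ the function $L(\phi)=\sum_i\chi(z,a_i)$ has zero gradient with respect to $A$. Thus

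$$\xi(z,a)=\|\nabla_a\chi(z,a)\|^2$$

vanishes at each $a_i$. As a function of $a$, it is analytic and not identically zero, so it vanishes there to finite order. For each $i$, some partial derivative $\xi_i$ of ξ with respect to $a$ therefore vanishes at $a_i$ and has a nonzero gradient in $a$ there. The $n$ equations $\xi_i(z,a_i)=0$ have rank $n$ with respect to $A$. There are countably many choices of these derivatives. By Lemma 3, the matrices $A$ in question form a null set. □

### 10.2. The Differential of a Step

This and the next two subsections prove Lemma 2. The use of preimages of null sets to avoid unstable fixed points follows Lee et al. (2019) and Muşat and Boumal (2025).

Let $H$ be the Hessian of $f$ at $T$, viewed as a self-adjoint operator on $p$ by $k$ matrices. Let $H_0$ be the Hessian of $f_0$, taken to be zero in (F2) and (F3). Then $H$ lies in $H_0+\mathcal H$, where $\mathcal H$ is the following linear space. In (F1) and (F2) it consists of all self-adjoint operators. In (F3) and (F4) it consists of those that multiply each column by its own symmetric matrix. In every case $\mathcal H$ contains the operators $Z\mapsto ZD$ with $D$ diagonal.

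Let Θ be the set of parameters at which

$$\theta\mapsto(G(T),H) \tag{11}$$

is a submersion for every $T$ in $\mathcal M$, with $H$ ranging in $H_0+\mathcal H$. This set is open because $\mathcal M$ is compact. In (F1) and (F2) it is the whole parameter space, since all quadratic terms are available. In (F3) and (F4) its complement is null by Lemma 4(ii). We will use the fact that a submersion pulls null sets back to null sets.

Let $\Pi_T$ be the orthogonal projection on the tangent space of $\mathcal M$ at $T$. Its kernel consists of the matrices $TS$ with $S$ symmetric. Where $M=G(T)+\alpha T$ has full column rank, the successor is unique and equals

$$\tilde T=F(T)=M(M'M)^{-1/2}.$$

The map $F$ is continuously differentiable there. Differentiating (2) in a tangent direction $Z$ and projecting gives

$$\mathcal L\,dF_T(Z)=\Pi_{\tilde T}(HZ+\alpha Z),\qquad \mathcal LY=\Pi_{\tilde T}(YP). \tag{12}$$

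Since $P$ is positive definite, $\mathcal L$ is self-adjoint and positive definite on the tangent space at $\tilde T$.

Fix $T$, and let $K$ be the linear map of $Z$ on the right side of the first equation in (12). With $K^*$ its adjoint, $\det K^*K$ is an analytic function of $(M,H)$ for $M$ of full rank. The full rank matrices form one connected set when $p>k$ and two when $p=k$. Each of these sets contains a matrix $TD$, where $D$ is diagonal with entries $\pm1$.

At $M=TD$ we have $\tilde T=TD$, and $Z\mapsto ZD$ maps the tangent space at $T$ onto that at $\tilde T$. Adding a large multiple of this operator to $H$ makes $K$ nonsingular. Hence $\det K^*K$ is not identically zero on any component, and its zeros form a null set.

By (11), for each $T$ it is true for almost every θ that $M$ has full rank and $dF_T$ is nonsingular. These conditions are open in $(T,\theta)$. By Fubini's theorem, for almost every θ the map $F$ is a local diffeomorphism on an open subset of $\mathcal M$ with null complement. This proves Lemma 2(ii).

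### 10.3. Nondegeneracy of Fixed Points

Let $\mathcal E$ be the set of triples $(T,P,\theta)$ with $T\in\mathcal M$, $P$ symmetric, $\theta\in\Theta$, and

$$G(T)+\alpha T=TP.$$

The pair $(T,P)$ has $pk$ degrees of freedom, and these $pk$ equations have full rank in θ. Hence $\mathcal E$ is a continuously differentiable manifold of the same dimension as Θ, and its projection on $(T,P)$ is a submersion.

Define $\mathcal L$ as in (12) with $\tilde T=T$. Call a triple *degenerate* if $P$ is singular or one of the operators

$$\Pi_T(H+\alpha I)\pm\mathcal L \tag{13}$$

is singular on the tangent space at $T$. The degenerate triples form a closed subset of $\mathcal E$.

For fixed $(T,P)$, the determinants of (13) are polynomials in $H$. They are not identically zero, because $\mathcal H$ contains the multiples of the identity. By (11), $\theta\mapsto H$ is a submersion on the fiber of $\mathcal E$ over $(T,P)$. So when $P$ is nonsingular, the degenerate triples form a null subset of that fiber. The singular $P$ also form a null set. By Fubini's theorem, the degenerate triples are null in $\mathcal E$. Their projection on Θ is null as well, since a continuously differentiable map between manifolds of equal dimension takes null sets to null sets.

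Thus, for almost every θ, every fixed point has a positive definite $P$. By (12), $dF$ at such a point is self-adjoint for the inner product $(Y,\mathcal LZ)$. Its eigenvalues are therefore real, and by the nonsingularity of (13) none equals $1$ or $-1$.

### 10.4. Behavior near a Fixed Point

What remains is the usual cone argument from stable manifold theory. Take local coordinates centered at a fixed point $T_*$. Split them as $(x,y)$, corresponding to the eigenvalues of $dF$ of modulus less than one and greater than one. For suitable norms there are numbers $a<1<b$ such that $dF$ multiplies $|x|$ by at most $a$ and $|y|$ by at least $b$.

Choose $\epsilon>0$ with $a+\epsilon<1<b-\epsilon$. In the norm $\max(|x|,|y|)$, choose a ball about $T_*$ on which $F$ minus its linear part has Lipschitz constant at most ε.

Consider two BSV sequences that stay in this ball, and let $(x_j,y_j)$ be their difference. If $|y_j|>|x_j|$, then

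$$|y_{j+1}|\ge(b-\epsilon)|y_j|>(a+\epsilon)|y_j|\ge|x_{j+1}|.$$

The inequality would persist and $|y_j|$ would grow without bound, which is impossible. Hence for all $j$

$$|y_j|\le|x_j|,\qquad |x_{j+1}|\le(a+\epsilon)|x_j|. \tag{14}$$

Taking one sequence to be constant at $T_*$ shows that every sequence staying in the ball converges linearly to $T_*$. In particular, $T_*$ is an isolated fixed point. The fixed points form a closed subset of $\mathcal M$, so there are finitely many. This proves Lemma 2(i).

Suppose some eigenvalue has modulus greater than one. By the first inequality in (14), the starts of sequences that stay in the ball lie on the graph of a Lipschitz function of $x$. This graph is null, and every BSV sequence converging to $T_*$ enters it.

Otherwise all eigenvalues are less than one. By (12), $(Z,HZ+\alpha Z)<(Z,ZP)$ for every nonzero tangent $Z$. With $S=P-\alpha I$, this reads

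$$(Z,HZ)-(Z,ZS)<0.$$

Since $G(T_*)=T_*S$, the left side is the second derivative of $f$ along any smooth curve in $\mathcal M$ through $T_*$ with velocity $Z$. Thus $T_*$ is a strict local maximizer. This proves Lemma 2(iii). □
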